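# A Short Proof of Weak Convergence for Processes with Valiant Projection Operators in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valiant projection method of Censor and Mansour seeks a common point of the enlargements of finitely many closed convex sets. Its published convergence proof rests on a long case analysis, which shows that valiant projectors are nonexpansive, and on several theorems of fixed point theory. We derive weak convergence from one inequality, obtained by completing a square, and use neither ingredient. The relaxation parameters may vary arbitrarily in $[\varepsilon,1]$, for any $\varepsilon>0$. This includes every choice that the original proof addresses. Some restriction from below is necessary, because the original statement fails for summable parameters.

**Keywords** Convex feasibility problem; valiant projector; set-enlargement; Fejér monotonicity; automatic relaxation method (ARM)

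**Mathematics Subject Classification** 65K05, 90C25

## 1 Introduction

We are concerned with the convex feasibility problem in a real Hilbert space, that is, with locating a point that belongs to each of finitely many closed convex sets. Here the sets are enlargements: the $i$th one consists of the points within distance $\beta_i$ of a given closed convex set $Z_i$.

Methods for such sets were first designed for hyperslabs. Goffin [1] suggested letting the relaxation of a step depend on the distance from the constraint. Herman's ART3 algorithm [2] does this by switching between reflections and projections, and Censor's automatic relaxation method (ARM) [3] does it with one continuous formula. Bauschke, Iorio and Koch [4] took ART3 as the model for their intrepid projectors onto general enlargements, and proved convergence under an interiority assumption. Censor and Mansour [5] extended the ARM to general enlargements under the name valiant projection method (VPM). Their main result [5, Theorem 5.1] asserts weak convergence to a feasible point, with no interiority assumption.

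The proof in [5] is the only published one that we know. It first shows, by several pages of geometric case analysis, that valiant projectors are nonexpansive. It then invokes results on products of strongly quasi-nonexpansive operators, the demiclosedness principle, and a convergence theorem for sequences of operators. We give a direct proof, which consists of Lemma 2.1, Proposition 4.1 and the proof of Theorem 5.1.

The statement itself needs one correction. The algorithm in [5] is printed with arbitrary relaxation parameters $\tau_k\in\,]0,1[$, and in that generality the theorem is false (Example 5.1). The proof in [5] assigns one fixed operator to each set, so it concerns parameters that depend only on the set being visited. We assume only $\inf_k\tau_k>0$, which holds automatically in that situation, and we allow $\tau_k$ to approach or equal $1$. A supplement treats parameters that tend to zero.

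The outline of our argument is classical: prove Fejér monotonicity, show that weak cluster points are feasible, and conclude that there is only one. It goes back to Bregman [6] and Opial [7]; see also [8]. The closest earlier work is [4]. Our estimate (6) appears within the proof of [4, Proposition 6], and the same outline is followed in [4, Theorem 14]. Our contribution is the observation that, for the valiant step, this estimate leaves a perfect square, which controls the constraint violation even when the feasible set has no interior.

Section 2 lists the facts we use, and Section 3 describes the geometry behind the proof. Section 4 contains the basic inequality, Section 5 the convergence theorem, and Section 6 a comparison with the original argument.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space and put $I:=\{1,\dots,m\}$. For a nonempty closed convex set $Z\subseteq\mathcal H$, we write $P_Z(x)$ for the point of $Z$ nearest to $x$, and $d_Z(x):=\|x-P_Z(x)\|$. For $\beta>0$, the *enlargement* of $Z$ is
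$$Z_{[\beta]}:=\{x\in\mathcal H\mid d_Z(x)\le\beta\}.$$

We use three textbook facts; see, e.g., [9].

(F1) $\langle x-P_Z(x),\,P_Z(x)-q\rangle\ge0$ for all $x\in\mathcal H$ and $q\in Z$.

(F2) The function $d_Z$ is convex and $1$-Lipschitz, hence weakly lower semicontinuous.

(F3) Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.

The next lemma is well known [6, 7]. We include its proof so that nothing beyond (F1)–(F3) is quoted.

**Lemma 2.1** *Let $\emptyset\ne C\subseteq\mathcal H$. Suppose that $\{\|x^k-z\|\}_{k=0}^\infty$ is nonincreasing for every $z\in C$, and that every weak cluster point of $\{x^k\}_{k=0}^\infty$ lies in $C$. Then $\{x^k\}_{k=0}^\infty$ converges weakly to a point of $C$.*

*Proof* The sequence is bounded, so by (F3) it suffices to show that any two weak cluster points $y,y'$ coincide. Both lie in $C$, so
$$2\langle x^k,y-y'\rangle=\|x^k-y'\|^2-\|x^k-y\|^2+\|y\|^2-\|y'\|^2$$
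converges. Taking the limit along the two subsequences gives $\langle y,y-y'\rangle=\langle y',y-y'\rangle$, that is, $y=y'$. ∎

## 3 The Valiant Step: Intuition and Motivation

This section is explanatory, and the proofs do not depend on it.

Let $p:=P_Z(x)$ and $d:=d_Z(x)>\beta$. A valiant step with parameter $\tau$ moves $x$ the fraction $\tau$ of the way to
$$x':=p+\frac{\beta^2}{d^2}(x-p),$$
which is the inverse of $x$ in the sphere with center $p$ and radius $\beta$. Measure height from $p$ in the direction of $x$. By (F1), the points of $Z$ have height at most $0$, so those of $Z_{[\beta]}$ have height at most $\beta$. The points $x$ and $x'$ have heights $d$ and $\beta^2/d$. Their perpendicular bisector therefore lies at height
$$\frac12\Big(d+\frac{\beta^2}{d}\Big)=\beta+\frac{(d-\beta)^2}{2d}>\beta .$$
Thus every point of $Z_{[\beta]}$ is closer to $x'$ than to $x$, with a margin governed by the violation $d-\beta$. This margin drives the convergence proof, and there is no need to compare the images of two arbitrary points.

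The step can also be read in two other ways. By the formula in [4, Fact 3], it is a projection onto $Z_{[\beta]}$ with relaxation $\tau(1+\beta/d)$. It is also a subgradient projection, in the sense of Censor and Lent [10], for the function $d_Z^2-\beta^2$ with relaxation $2\tau$. As we recall, this second link is already used for hyperslabs in the analysis of the ARM (see [3] and [11, Section 5.10]), and we claim no novelty for it. For parameters bounded away from both $0$ and $1$, either reading places the VPM within the general theory of [8]. That route leaves the work to the general theorems, whereas the computation below is complete and needs no separation from $1$.

## 4 The Valiant Projector

Throughout this section, $Z\subseteq\mathcal H$ is nonempty, closed and convex, $\beta>0$ and $\tau\in\,]0,1]$.

**Definition 4.1 (The valiant projector [5])** The valiant projector onto $Z_{[\beta]}$ is the operator $V=V_{Z,\beta,\tau}$ given by
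$$V(x):=x-\gamma(x)\big(x-P_Z(x)\big),\qquad
\gamma(x):=\begin{cases}0,&\text{if } d_Z(x)\le\beta,\\[2pt] \tau\big(1-\beta^2/d_Z(x)^2\big),&\text{otherwise.}\end{cases}\tag{1}$$

Our $\tau$ is normalized as in [5, Algorithm 5.1]. It corresponds to $\tau/2$ in [5, Definition 4.1].

**Proposition 4.1** *Let $x\in\mathcal H$, let $z\in Z_{[\beta]}$, and put*
$$r:=\max\{d_Z(x)-\beta,\,0\}.\tag{2}$$
*Then*
$$\|V(x)-x\|\le2\tau r\tag{3}$$
*and*
$$\|V(x)-z\|^2\le\|x-z\|^2-\frac{\tau r^3}{r+\beta}.\tag{4}$$

*Proof* If $r=0$, then $V(x)=x$ and both claims hold. Otherwise put $u:=x-P_Z(x)$, $d:=\|u\|=r+\beta$ and $\gamma:=\gamma(x)$. The step has length $\gamma d=\tau r(1+\beta/d)$, so
$$\tau r\le\gamma d\le2\tau r,\tag{5}$$
which proves (3). By (F1) and the Cauchy–Schwarz inequality,
$$\langle u,x-z\rangle=d^2+\langle u,P_Z(x)-P_Z(z)\rangle+\langle u,P_Z(z)-z\rangle\ge d^2-\beta d.\tag{6}$$
Since $\gamma d^2\le d^2-\beta^2$, it follows that
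$$\|x-z\|^2-\|V(x)-z\|^2=\gamma\big(2\langle u,x-z\rangle-\gamma d^2\big)\ge\gamma\big(d^2-2\beta d+\beta^2\big)=\gamma r^2 .$$
By (5) we have $\gamma\ge\tau r/(r+\beta)$, which gives (4). ∎

The rest of this section relates Proposition 4.1 to the operator results of [5]. It is not used in Section 5.

**Remark 4.1** In place of (4), the proof in [5] uses
$$\|V(x)-z\|^2\le\|x-z\|^2-\|V(x)-x\|^2 .$$
This is derived there for $z\in Z$ but applied to $z\in Z_{[\beta]}$, where it can fail. For $Z=\{0\}\subset\mathbb R$, $\beta=1$, $\tau=4/5$, $x=2$ and $z=1$, we have $|V(x)-x|=6/5>|x-z|$. The inequality becomes true when its last term is multiplied by $(1-\tau)/\tau$. Indeed, (6) and (5) bound the decrease of the squared distance from below by $\gamma d\,(2r-\gamma d)\ge(1/\tau-1)(\gamma d)^2$.

Nonexpansivity [5, Proposition 4.2] also has a short proof.

**Proposition 4.2** *For all $x,y\in\mathcal H$ we have $\|V(x)-V(y)\|\le\|x-y\|$.*

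*Proof* Put $p:=P_Z(x)$, $q:=P_Z(y)$, $u:=x-p$ and $v:=y-q$. For $s,t\in[0,1]$,
$$\begin{aligned}\|(p+su)-(q+tv)\|^2={}&\|p-q\|^2+2s\langle u,p-q\rangle+2t\langle v,q-p\rangle\\&+2st\big(\|u\|\|v\|-\langle u,v\rangle\big)+\big(s\|u\|-t\|v\|\big)^2 .\end{aligned}$$
The choice $s=t=1$ gives $\|x-y\|^2$. The choice $s=1-\gamma(x)$, $t=1-\gamma(y)$ gives $\|V(x)-V(y)\|^2$. We check that no term is larger for the second choice than for the first.

For the three middle terms, this holds because their coefficients are nonnegative, by (F1) and the Cauchy–Schwarz inequality. The last term becomes $\big(h(\|u\|)-h(\|v\|)\big)^2$, where $h(a):=a$ for $0\le a\le\beta$ and $h(a):=(1-\tau)a+\tau\beta^2/a$ for $a>\beta$. The function $h$ is continuous and satisfies $|h'|\le1$ on both pieces. Hence this term is at most $(\|u\|-\|v\|)^2$. ∎

## 5 The Valiant Projection Method

For each $i\in I$, let $Z_i\subseteq\mathcal H$ be nonempty, closed and convex, let $\beta_i>0$, and put $C_i:=(Z_i)_{[\beta_i]}$. Write $C:=\bigcap_{i\in I}C_i$. The control is cyclic: $i_k:=(k\bmod m)+1$.

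**Algorithm 5.1 (The VPM [5])**

*Initialization:* Choose any $x^0\in\mathcal H$.

*Iterative Step:* With $\tau_k\in\,]0,1]$, set
$$x^{k+1}:=V_{Z_{i_k},\,\beta_{i_k},\,\tau_k}(x^k).$$

**Theorem 5.1** *If $C\ne\emptyset$ and $\inf_k\tau_k>0$, then every sequence produced by Algorithm 5.1 converges weakly to a point of $C$.*

*Proof* Put $r_k:=\max\{d_{Z_{i_k}}(x^k)-\beta_{i_k},\,0\}$ and $b:=\max_{i\in I}\beta_i$. For every $z\in C$, inequality (4) shows that $\|x^k-z\|$ is nonincreasing and, after summation, that
$$\sum_{k=0}^\infty\frac{\tau_kr_k^3}{r_k+b}\le\|x^0-z\|^2.\tag{7}$$
Since $\inf_k\tau_k>0$ and $t\mapsto t^3/(t+b)$ is positive and increasing for $t>0$, we get $r_k\to0$.

Let $i\in I$ and $k\ge m$. There is $j\in\{k-m,\dots,k-1\}$ with $i_j=i$. By (F2) and (3),
$$d_{Z_i}(x^k)-\beta_i\le r_j+\|x^k-x^j\|\le3\,(r_{k-m}+\dots+r_{k-1}).\tag{8}$$
The right-hand side tends to $0$. By (F2), every weak cluster point $y$ therefore satisfies $d_{Z_i}(y)\le\beta_i$ for all $i\in I$, so $y\in C$. Lemma 2.1 completes the proof. ∎

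**Remark 5.1** The control enters only through (8). The same proof works if every index occurs in each block of $M$ consecutive steps, with $M$ in place of $m$ in (8).

We now examine the assumption on the parameters. The following example shows that it cannot simply be deleted, so [5, Theorem 5.1] does not hold for unrestricted $\tau_k\in\,]0,1[$.

**Example 5.1** Let $\tau_k\in\,]0,1[$ satisfy $\sum_k\tau_k<\infty$, so that $\theta:=\prod_{k=0}^\infty(1-\tau_k)>0$. Take $\mathcal H=\mathbb R$, $m=1$, $Z_1=\{0\}$, $\beta_1=1$ and $x^0=2/\theta$. By (1), $x^{k+1}\ge(1-\tau_k)x^k$ whenever $x^k>0$. Hence $x^k\ge2$ for all $k$, whereas $C=[-1,1]$.

For parameters that do not increase abruptly, and in particular for nonincreasing ones, summability is the only obstruction.

**Proposition 5.1** *Let $C\ne\emptyset$. Suppose that $\sum_k\tau_k=\infty$ and that, for some $K\ge1$, we have $\tau_{k+1}\le K\tau_k$ for all $k$. Then the conclusion of Theorem 5.1 holds.*

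*Proof* The monotonicity of $\|x^k-z\|$ for $z\in C$ and the estimates (7) and (8) were obtained without a lower bound on $\tau_k$. In particular $\{x^k\}$ is bounded, hence so is $\{r_k\}$, and (7) gives $\sum_k\tau_kr_k^3<\infty$.

Put $f_k:=\max_{i\in I}\max\{d_{Z_i}(x^k)-\beta_i,\,0\}$. For $k\ge m$, (8) gives $f_k\le3m\max_{k-m\le j<k}r_j$. Also $\tau_k\le K^m\tau_j$ for these $j$. Therefore
$$\tau_kf_k^3\le(3m)^3K^m\sum_{j=k-m}^{k-1}\tau_jr_j^3,$$
and so $\sum_k\tau_kf_k^3<\infty$.

By (F2), (3) and $r_k\le f_k$, we have $f_{k+1}\le(1+2\tau_k)f_k$. Since $\tau_k\le1$, this yields $f_{k+1}^3\le f_k^3+26\tau_kf_k^3$. Thus $f_k^3+26\sum_{j\ge k}\tau_jf_j^3$ is nonincreasing, and $\{f_k\}$ converges. Its limit is $0$, because $\sum_k\tau_k=\infty$ while $\sum_k\tau_kf_k^3<\infty$. Now (F2) and Lemma 2.1 apply as before. ∎

## 6 Conclusions

The convergence of the VPM follows from the one-step estimates (3) and (4). Table 1 compares this argument with the original one.

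**Table 1** The two convergence proofs

| | Proof in [5] | Present proof |
|---|---|---|
| Properties of the projector | Nonexpansivity, strong quasi-nonexpansivity, fixed point set | Proposition 4.1 |
| Results quoted | Theorems on products of operators, demiclosedness principle, convergence theorem for operator sequences | (F1)–(F3) |
| Parameters treated | One value in $]0,1[$ for each set | Any sequence in $[\varepsilon,1]$ |
| Control | Cyclic | Cyclic or almost cyclic |

For nonincreasing parameters in $]0,1[$, Example 5.1 and Proposition 5.1 show that the method converges weakly to a solution of every consistent problem, from every starting point, exactly when $\sum_k\tau_k=\infty$. We do not claim such a characterization for arbitrary parameter sequences.

## References

1. J.-L. Goffin, *On the finite convergence of the relaxation method for solving systems of inequalities*, Operations Research Center, University of California, Berkeley, 1971.
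2. G. T. Herman, A relaxation method for reconstructing objects from noisy x-rays, *Math. Programming* 8 (1975), 1–19.
3. Y. Censor, An automatic relaxation method for solving interval linear inequalities, *J. Math. Anal. Appl.* 106 (1985), 19–25.
4. H. H. Bauschke, F. Iorio and V. R. Koch, The method of cyclic intrepid projections: convergence analysis and numerical experiments, in *The Impact of Applications on Mathematics*, Springer, 2014; arXiv:1312.0534.
5. Y. Censor and R. Mansour, Convergence analysis of processes with valiant projection operators in Hilbert space, *J. Optim. Theory Appl.* 176 (2018), 35–56. Numbering follows arXiv:1709.05627.
6. L. M. Bregman, The method of successive projection for finding a common point of convex sets, *Soviet Math. Dokl.* 6 (1965), 688–692.
7. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.
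8. H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* 38 (1996), 367–426.
9. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
10. Y. Censor and A. Lent, Cyclic subgradient projections, *Math. Programming* 24 (1982), 233–235.
11. Y. Censor and S. A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, 1997.
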